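\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}
\def\eps{\varepsilon}
\def\E{{\sf E}}
\def\Var{{\rm Var}}
\def\Ent{{\rm Ent}}
\def\MMSE{{\rm MMSE}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Spikes in Irregular Noise: Optimal Recovery without Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the spiked Wigner model one observes $Y_{ij}=\delta x_ix_j+W_{ij}$, where $x\in\{\pm1\}^n$ is hidden and the noise entries are i.i.d. For smooth noise with Fisher information $\mathcal I$, recovery becomes possible at $\delta=(n\mathcal I)^{-1/2}$, and the optimal error is that of Gaussian noise with the same $\mathcal I$. This theory gives no answer when $\mathcal I=\infty$, as happens for uniform, exponential, semicircular and parabolic densities.

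We solve the model for every noise distribution, even one that changes with $n$. We find the sharp recovery threshold and the exact limiting Bayes risk, and we give a polynomial-time algorithm that comes arbitrarily close to this risk. We also give a necessary and sufficient condition for detection. The answers are expressed through a bounded entrywise likelihood ratio. For the density proportional to $(1-y^2)^{\zeta-1}$, the recovery threshold is an explicit multiple of $n^{-1/\zeta}$ if $\zeta<2$, and is $\sqrt{2/(3n\ln n)}$ if $\zeta=2$. For critical noise of the latter kind, the Gaussian formulas remain valid for all bounded priors.
\end{abstract}

\section{Introduction}

A rank-one matrix plus independent noise is the basic model for principal component analysis. Its theory for Gaussian noise is very precise: the limiting Bayes risk is known \cite{DAM17,LM19}, and for a spike with random signs it is attained by message passing \cite{MV21}. Smooth non-Gaussian noise behaves like Gaussian noise with the same Fisher information $\mathcal I=\int p'^2/p$. This universality was predicted in \cite{LKZ15} and proved for the mutual information in \cite{KXZ16}. Perry, Wein, Bandeira and Moitra \cite{PWBM18} showed that applying the score $-p'/p$ to each entry before taking the top eigenvector reaches the threshold $(n\mathcal I)^{-1/2}$. For testing below this threshold, see \cite{CL19,Weak26}.

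Many common distributions, including the uniform distribution used to model rounding error, have $\mathcal I=\infty$. For a scalar location parameter, such noise allows rates faster than $n^{-1/2}$, with non-Gaussian limits \cite{IH81}. To our knowledge, the corresponding matrix problem has remained open.

\paragraph{Model.}
Let $x$ be uniform on $\{\pm1\}^n$. Given $x$, the entries $Y_{ij}=Y_{ji}$, $i<j$, are independent. The law of $Y_{ij}$ is $P_+$ if $x_ix_j=1$ and $P_-$ otherwise. In the spiked Wigner model $P_\pm$ is the law of $W\pm\delta$, but we allow any two known distributions, depending arbitrarily on $n$. The risk of an estimator $\hat X$ is
\[
\binom n2^{-1}\sum_{i<j}\E(\hat X_{ij}-x_ix_j)^2 .
\]
Its minimum is denoted by $\MMSE_n$. The zero estimator has risk 1, and {\it weak recovery} means risk bounded away from 1. In the {\it detection} problem, we test this model against i.i.d.\ entries from a known law $P_0$, such as that of $W$.

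\medskip
{\it Q. For arbitrary noise, when can the spike be found, how accurately, and can this be done efficiently?}

\paragraph{Main results.}
Put
\[
R=\frac{P_++P_-}{2},\qquad g=\frac{d(P_+-P_-)}{d(P_++P_-)}\in[-1,1],\qquad
\Lambda_n(B)=n\,\E_R\big[g^2\,1\{g\in B\}\big].
\]
The measure $\Lambda_n$ on $[-1,1]$ takes the place of the signal-to-noise ratio $n\delta^2\mathcal I$. Its total mass is $\tau_n=n\E_Rg^2$. We assume that $\Lambda_n$ converges weakly to a finite measure $\Lambda$, of mass $\tau$. Whenever $\tau_n$ is bounded, this holds along subsequences.

For $0<z<1$ let
\[
c_z(b)=\tfrac12\big[(1+b)^{1-z}(1-b)^z+(1-b)^{1-z}(1+b)^z\big].
\]
Consider the following equation for a probability measure $\mu$ on $[0,1]$, with the integrand defined at $g=0$ by continuity:
\begin{equation}\label{eq:fixed}
\int c_z\,d\mu=\exp\left(-\iint\frac{1-c_z(ga)}{g^2}\,d\Lambda(g)\,d\mu(a)\right)\qquad(0<z<1).
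\end{equation}
We will show that it has at most one solution besides the point mass at 0. Let $q(\Lambda)$ be the second moment of that solution, and $q(\Lambda)=0$ if there is none.

\begin{theorem}\label{thm:main}
Suppose $\Lambda_n\to\Lambda$.
\begin{enumerate}
\item $\MMSE_n\to1-q(\Lambda)^2$. If $\tau\le1$ then $q(\Lambda)=0$, and if $\tau>1$ then $q(\Lambda)\ge1-1/\tau$. Thus weak recovery is possible exactly when $\tau>1$.
\item For each $\eta>0$, a randomized polynomial-time algorithm has risk at most $1-q(\Lambda)^2+\eta+o(1)$.
\item Let $d_n^2=\int(\sqrt{dR}-\sqrt{dP_0})^2$. Detection with both error probabilities tending to 0 is possible if and only if $\tau\ge1$ or $nd_n\to\infty$.
\end{enumerate}
\end{theorem}

Time is counted in arithmetic operations and evaluations of $g$, and the polynomial depends on $\Lambda$ and $\eta$. If $\tau_n\to\infty$, erasing entries at random and applying part 1 shows that $\MMSE_n\to0$.

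When $\Lambda$ is concentrated at 0, (\ref{eq:fixed}) becomes the Gaussian equation $q=\E\tanh(\tau q+\sqrt{\tau q}\,Z)$, with $Z\sim N(0,1)$. When it is concentrated on $\{\pm1\}$, as for uniform noise, it becomes $q=1-e^{-\tau q}$. The next family passes through both cases. It contains the arcsine, uniform, semicircular and parabolic densities, at $\zeta=\frac12,1,\frac32,2$.

\begin{corollary}\label{cor:beta}
Let $W$ have density $b_\zeta(1-y^2)^{\zeta-1}$ on $(-1,1)$, where $\zeta>0$. Set
\[
\delta^*=\begin{cases}(2^{\zeta-1}b_\zeta K_\zeta\,n)^{-1/\zeta}&\zeta<2,\\
\sqrt{2/(3n\ln n)}&\zeta=2,\\
(n\mathcal I)^{-1/2}&\zeta>2,\end{cases}
\qquad
K_\zeta=\int_{-1}^\infty\frac{\big((u+1)^{\zeta-1}-(u-1)_+^{\zeta-1}\big)^2}{(u+1)^{\zeta-1}+(u-1)_+^{\zeta-1}}\,du,
\]
where $(u-1)_+^{\zeta-1}=0$ for $u\le1$. For $\delta=\theta\delta^*$ with $\theta>0$ fixed, weak recovery is possible if and only if $\theta>1$, and then in polynomial time. For $\zeta<4$ and $\delta=O(\delta^*)$, detection is possible if and only if $n^2\delta^\zeta\to\infty$.
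\end{corollary}

Apart from the smooth case, the closest results concern sparse block models, where almost all entries are blank. With a fixed set of edge labels, the threshold $\tau=1$ was conjectured in \cite{HLM12} and established in \cite{LMX15,SM22}. For two communities without labels, the optimal accuracy and its efficient attainment follow from \cite{MNS16,YP23}. Irregular noise generally belongs to neither regime. A row can contain a few decisive entries together with an unbounded number of weak ones, and both kinds affect the risk. Theorem \ref{thm:main} covers both regimes and all mixtures of them.

Other priors can be treated when the Fisher information diverges slowly. Let the $x_i$ be i.i.d.\ from a fixed bounded distribution, and let $Y_{ij}=\delta x_ix_j+W_{ij}$, where $W$ has a fixed density $p$. Write $h(t)=\|\sqrt{p(\cdot-t)}-\sqrt p\|_2$. For $W\sim N(0,1)$ and $\delta=\sqrt{\lambda/n}$, Lelarge and Miolane \cite{LM19} proved that $I(x;Y)/n$ converges to an explicit concave function $i(\lambda)$.

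\begin{theorem}\label{thm:prior}
Suppose $h(ut)/h(t)\to u$ as $t\downarrow0$, for every $u>0$. If $\delta\to0$ and $4nh(\delta)^2\to\lambda\in(0,\infty)$, then $I(x;Y)/n\to i(\lambda)$. Moreover, $\MMSE_n\to4i'(\lambda)$ whenever this derivative exists.
\end{theorem}

The hypothesis holds for every density with finite Fisher information, since then $4h(t)^2\sim\mathcal It^2$. It also holds for the parabolic density, where $4h(t)^2\sim3t^2\ln(1/t)$.

\paragraph{Techniques.}
The algorithm works with the matrix $G_{ij}=g(Y_{ij})$. Since $g=\tanh(\frac12\ln\frac{dP_+}{dP_-})$, this is a likelihood ratio with its extreme values capped. Entrywise likelihood ratios appear in \cite{DM15}. Kannan and Vempala \cite{KV17} showed that a truncated ratio can cross a $\sqrt n$ barrier when the $\chi^2$ divergence is infinite.

Let $\sigma=\E_Rg^2=\tau_n/n$ and $\sigma_3=\E_Rg^3$. From $dP_\pm=(1\pm g)\,dR$ and $\E_Rg=0$ we get
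\begin{equation}\label{eq:mom}
\E[G_{ij}\mid x]=\sigma x_ix_j,\qquad
\E[G_{ij}^2\mid x]=\sigma+\sigma_3x_ix_j,\qquad
\E\big[|G_{ij}|^m\mid x\big]\le2\sigma\quad(m\ge2).
\end{equation}
So every positive integer power of an entry has mean $O(1/n)$, as in a sparse graph, even when $G$ is dense. Polynomials in $G$ therefore behave as they would on a tree. We show that a fixed polynomial approximates belief propagation on that tree, uniformly in $n$. Tree polynomials were related to message passing in Gaussian noise by Montanari and Wein \cite{MW25}.

For the lower bound, we replace the entries one at a time by those of a slightly more informative sparse model. This is a ``less noisy'' comparison in the manner of \cite{PW20}. The upper and lower bounds iterate the same map from a weak and a perfect starting point. They agree because the map has a unique nontrivial fixed point. We prove this with the scaling argument of Yu and Polyanskiy \cite{YP23} and an inequality from \cite{EKPS00}. Infinite divisibility supplies the strict inequality that the argument needs.

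We leave two questions open: (1) What is the exact risk for general priors when the hypothesis of Theorem \ref{thm:prior} fails? (2) For which classes of noise can the optimal risk be attained without knowing the noise?

\paragraph{Summary of the algorithm.}
Set aside three small groups of coordinates. On the remaining ones, sum products of $G$ along paths of logarithmic length to get a weak estimate of $x$. Pass this estimate through the small groups and back, which turns it into independent noisy hints. Finally, apply the polynomial version of belief propagation to the hints.

\section{The fixed point}\label{sec:fixed}

A {\it channel} is a probability measure $\mu$ on $[0,1]$. On a uniform input $x\in\{\pm1\}$, it draws $a\sim\mu$ and outputs $M=\pm ax$ with probabilities $(1\pm a)/2$. Then $M$ is the posterior mean of $x$, and
\[
Q(\mu):=\int a^2d\mu=\E M^2=\E\,xM .
\]
Write $[a]$ for the point mass at $a$, and $S_\theta\mu$ for the law of $\theta a$. Observing $x$ independently through $\mu$ and $\nu$ gives the posterior mean $\tanh(\artanh M+\artanh M')$. This defines a channel $\mu*\nu$. In particular, $[a]*[b]$ puts mass $(1\pm ab)/2$ at $|a\pm b|/(1\pm ab)$.

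The transform $\hat\mu(z)=\int c_z\,d\mu=\E e^{-2z\artanh(xM)}$, $0<z<1$, turns $*$ into multiplication. It determines $\mu$, by uniqueness of Laplace transforms. The set of channels is weakly compact, so pointwise convergence of transforms is equivalent to weak convergence of channels.

Call $\Lambda$ {\it discrete} if its support is finite and excludes 0. For such $\Lambda$, take a Poisson$(\Lambda\{g\}/g^2)$ number of copies of $S_{|g|}\mu$ for each $g$, and combine them all by $*$. The resulting channel $T_\Lambda\mu$ has the right side of (\ref{eq:fixed}) as its transform.

The function $(1-c_z(b))/b^2$ is continuous and positive on $[-1,1]$, with value $2z(1-z)$ at 0. Hence $T_\Lambda\mu$ extends by weak limits to all finite $\Lambda$, with the same transform. It is jointly continuous in $(\Lambda,\mu)$, and
\begin{equation}\label{eq:div}
T_\Lambda\mu=(T_{\Lambda/k}\,\mu)^{*k}\qquad(k\ge1).
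\end{equation}
Also, $T_\Lambda\mu\ne[0]$ whenever $\Lambda\ne0$ and $\mu\ne[0]$. We abbreviate $T_\Lambda$ to $T$.

\begin{theorem}\label{thm:fixed}
If $\tau\le1$, the only fixed point of $T$ is $\mu^*=[0]$. If $\tau>1$, there is exactly one fixed point $\mu^*\ne[0]$; it has $Q(\mu^*)\ge1-1/\tau$, and $q(t\Lambda)\to q(\Lambda)$ as $t\uparrow1$. In both cases $T^k[\beta]\to\mu^*$ for every $\beta\in(0,1]$.
\end{theorem}

\subsection{The map is monotone}

Let $\Gamma_t(\mu)=\int(a-t)_+d\mu$. Write $\mu\preceq\nu$ if $\Gamma_t(\mu)\le\Gamma_t(\nu)$ for all $t\in[0,1]$. Equivalently, $\int f\,d\mu\le\int f\,d\nu$ for every continuous even convex $f$ on $[-1,1]$. This partial order is preserved by mixtures, weak limits and $S_\theta$. Monotone sequences converge, because the $\Gamma_t$ determine the channel.

\begin{lemma}\label{lem:order}
The operations $*$ and $T$ preserve $\preceq$. For $\theta\in[0,1]$,
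\[
S_\theta(\mu*\nu)\preceq S_\theta\mu*S_\theta\nu,\qquad S_\theta T\mu\preceq TS_\theta\mu .
\]
\end{lemma}
\begin{proof}
If $f$ is even and convex, so is $a\mapsto\sum_\pm\frac{1\pm ab}2f\big(\frac{a\pm b}{1\pm ab}\big)$, since the perspective of a convex function is convex. Thus $*$ preserves the order. For $a\ge b$, direct calculation gives
\begin{align*}
\Gamma_t\big(S_\theta([a]*[b])\big)&=\max\big\{0,\ \tfrac12\big(\theta(a+b)-t(1+ab)\big),\ \theta a-t\big\},\\
\Gamma_t\big([\theta a]*[\theta b]\big)&=\max\big\{0,\ \tfrac12\big(\theta(a+b)-t(1+\theta^2ab)\big),\ \theta a-t\big\}.
\end{align*}
Averaging proves the first inequality, and induction extends it to any number of factors. The claims about $T$ follow for discrete $\Lambda$, and then for all $\Lambda$ by taking limits.
\end{proof}

\begin{lemma}\label{lem:Q}
If $\Lambda\ne0$ and $\mu\ne[0]$, then $\displaystyle\frac{\tau Q(\mu)}{1+\tau Q(\mu)}\le Q(T\mu)<\tau Q(\mu)$.
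\end{lemma}
\begin{proof}
For discrete $\Lambda$, let $Z$ be the sum of the outputs of the channels combined in $T\mu$. Then $xZ$ is compound Poisson, with mean and variance $\tau Q(\mu)$. Cauchy--Schwarz gives $Q(T\mu)\ge(\E xZ)^2/\E Z^2$, which is the lower bound. Next,
\[
Q([a]*[b])=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2,
\]
with strict inequality if $ab>0$ (the value at $a=b=1$ is 1). So $Q$ is subadditive, and $Q(T\mu)\le\tau Q(\mu)$. Both bounds pass to general $\Lambda$. Finally, $\nu=T_{\Lambda/2}\mu\ne[0]$, so $Q(T\mu)=Q(\nu*\nu)<2Q(\nu)\le\tau Q(\mu)$.
\end{proof}

\subsection{The nontrivial fixed point is unique}

\begin{lemma}\label{lem:strict}
If $\Lambda\ne0$, $\mu\ne[0]$ and $0<\theta<1$, there is $\gamma>0$ such that
$\Gamma_t(S_\theta T\mu)+\gamma\le\Gamma_t(TS_\theta\mu)$ for all $t\in[0,\theta]$.
\end{lemma}
\begin{proof}
Let $\nu_k=T_{\Lambda/k}\mu$. We first show that 1 is in the support of $T\mu$. If the support were contained in $[0,c]$ with $c<1$, then (\ref{eq:div}) would confine $\nu_k$ to $[0,\tanh(k^{-1}\artanh c)]$. This would give $\widehat{T\mu}(1/2)=(1-O(k^{-2}))^k\to1$, contradicting $T\mu\ne[0]$. Applying this fact to $\Lambda/k$, we see that each $\nu_k$ gives positive mass to $[1/2,1]$.

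Choose $k$ so large that $[\theta/2]^{*k}$ has mean at least $(1+\theta)/2$. Draw $a_1,\dots,a_k$ independently from $\nu_k$. By Lemma \ref{lem:order},
\[
\Gamma_t\big(S_\theta([a_1]*\dots*[a_k])\big)\le\Gamma_t\big([\theta a_1]*\dots*[\theta a_k]\big).
\]
With positive probability all $a_j\ge1/2$. In that event the left side is at most $\theta-t$, and the right side is at least $(1+\theta)/2-t$. Averaging gives a uniform gap between $\Gamma_t(S_\theta T\mu)$ and $\Gamma_t((S_\theta\nu_k)^{*k})$. To finish, note that $(S_\theta\nu_k)^{*k}\preceq(T_{\Lambda/k}S_\theta\mu)^{*k}=TS_\theta\mu$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:fixed}.}
The sequence $T^k[1]$ decreases to a fixed point $\mu^*$. If $\tau\le1$, Lemma \ref{lem:Q} excludes nontrivial fixed points, and $T^k[\beta]\preceq T^k[1]\to[0]$. If $\tau>1$, the same lemma gives $Q(T^k[1])\ge1-1/\tau$ by induction.

Let $\mu,\nu$ be nontrivial fixed points, and let $\theta$ be the largest number in $[0,1]$ with $S_\theta\mu\preceq\nu$. By Jensen's inequality, $\theta$ is at least the mean of $\nu$, so it is positive. Suppose $\theta<1$. Lemma \ref{lem:strict} and monotonicity give
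\[
\Gamma_t(S_\theta\mu)+\gamma\le\Gamma_t(TS_\theta\mu)\le\Gamma_t(\nu)\qquad(t\le\theta).
\]
Put $\theta'=\min(1,\theta+\gamma/2)$. For $t\le\theta$ we have $\Gamma_t(S_{\theta'}\mu)\le\Gamma_t(S_\theta\mu)+\gamma/2\le\Gamma_t(\nu)$. For $\theta<t\le\theta'$ we have $\Gamma_t(S_{\theta'}\mu)\le\gamma/2\le\Gamma_\theta(\nu)-\gamma/2\le\Gamma_t(\nu)$. For larger $t$, $\Gamma_t(S_{\theta'}\mu)=0$. So $S_{\theta'}\mu\preceq\nu$, a contradiction. Hence $\mu\preceq\nu$, and by symmetry $\mu=\nu$.

Since $S_\beta\mu^*=S_\beta T\mu^*\preceq TS_\beta\mu^*$, the sequence $T^kS_\beta\mu^*$ increases to a nontrivial fixed point, which must be $\mu^*$. As $S_\beta\mu^*\preceq[\beta]\preceq[1]$, we get $T^k[\beta]\to\mu^*$. Finally, as $t\uparrow1$, any limit of the nontrivial fixed points of $T_{t\Lambda}$ is a fixed point of $T_\Lambda$ with $Q\ge1-1/\tau$. It therefore equals $\mu^*$.
\hfill$\square$

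\section{$\tau>1$}\label{sec:alg}

For $\tau\le1$, the zero estimator proves part 2 of Theorem \ref{thm:main}. The other case is the following statement.

\begin{theorem}\label{thm:alg}
If $\tau>1$ and $0<\eta<1$, a randomized polynomial-time algorithm has risk at most $1-q(\Lambda)^2+O(\eta)+o(1)$, with an absolute constant in $O(\eta)$.
\end{theorem}

Using Theorem \ref{thm:fixed}, fix $\eps\in(0,\eta)$ such that $(1-4\eps)\tau>1$ and $\Lambda'=(1-3\eps)\Lambda$ satisfies $q(\Lambda')\ge q(\Lambda)-\eta$. Put
\[
\rho=(1-4\eps)\tau,\qquad\ell=\lceil\log_\rho n\rceil,\qquad L=\lceil\ell/\eps\rceil .
\]
Let $N$ be the largest multiple of $L$ that is at most $(1-3\eps)n$. Partition the coordinates into a set $V$ of size $N$ and three sets $A_1,A_2,A_3$ of size $(\eps+o(1))n$. Constants $c,C$ may depend on $\Lambda$ and $\eta$, but not on $n$. We write $\clip$ for projection onto $[-1,1]$. To {\it round} $y\in[-1,1]$ is to draw an independent sign with mean $y$.

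\subsection{Long paths give a weak estimate}

This step uses self-avoiding paths and color coding, as in \cite{HS17,DHS20}. A single fixed coloring is enough here.

\begin{lemma}\label{lem:weak}
There are constants $K$ and $c>0$ with the following property. From the entries inside $V$, one can compute $K$ vectors in $\{\pm1\}^V$ in polynomial time. With probability at least $1-\eta-o(1)$, one of them, $u$, satisfies $|\sum_{j\in V}u_jx_j|\ge cn$.
\end{lemma}
\begin{proof}
Split $V$ into $L$ equal color classes. Given a root $r$, generate a path $\gamma=(\gamma_0=r,\gamma_1,\dots,\gamma_\ell)$ by repeatedly choosing a uniform vertex of an unused color. Each step has at least $N'=(1-\eps)N$ choices, and $\sigma N'\ge\rho$ for large $n$. Define
\[
v^r_j=N\sigma^{-\ell}\,\E_\gamma\Big[1\{\gamma_\ell=j\}\prod_{e\in\gamma}G_e\Big].
\]
All possible paths are equally likely. So dynamic programming over the last vertex and the set of used colors computes $v^r$ in $O(2^Ln^2)=n^{O(1)}$ steps.

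Let $\xi_\gamma=\prod_{ij\in\gamma}(x_ix_jG_{ij}/\sigma)$ and $Z_r=x_r\langle x,v^r\rangle/N=\E_\gamma\xi_\gamma$. By (\ref{eq:mom}), $\E Z_r=1$. The edges shared by two paths form a forest, and on a forest the signs $x_ix_j$ are independent and uniform. Thus (\ref{eq:mom}) also gives $\E\,\xi_\gamma\xi_{\gamma'}=\sigma^{-|\gamma\cap\gamma'|}$, where $|\gamma\cap\gamma'|$ counts shared edges.

Fix $\gamma$, and split the shared steps of $\gamma'$ into maximal runs. Each run is a subpath of $\gamma$, and different runs occupy disjoint vertex positions in $\gamma'$. Any $j$ specified non-root positions of $\gamma'$ take specified values with probability at most $N'^{-j}$.

A run of length $m$ that does not start at the root fixes $m+1$ positions. It has at most $\ell$ placements in $\gamma'$ and $2(\ell+1)$ placements in $\gamma$. Summing probability times $\sigma^{-m}$ over all such runs gives at most
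\[
\frac{2\ell(\ell+1)}{N'}\sum_{m\ge1}\rho^{-m}=o(1).
\]
Summing over any number of these runs therefore contributes a factor $1+o(1)$.

If the roots coincide, the initial run contributes a factor at most $\sum_{m\ge0}\rho^{-m}$. If they differ, a nonempty initial run requires $\gamma$ to visit the other root, which has probability at most $\ell/N'$. Hence
\[
\E Z_r^2\le C,\qquad\E Z_rZ_{r'}\le1+o(1)\quad(r\ne r').
\]
Similarly, $\E\|v^r\|^2/N=N\,\E_{\gamma,\gamma'}[1\{\gamma_\ell=\gamma'_\ell\}\sigma^{-|\gamma\cap\gamma'|}]$. The case $\gamma=\gamma'$ contributes at most $N\rho^{-\ell}\le1$. Otherwise the final run, of length $m\ge0$, fixes $m+1$ non-root positions in a unique way. Together with the leading $N$, it contributes a factor $(N/N')\rho^{-m}$. So $\E\|v^r\|^2\le CN$.

Take $K$ distinct roots. The average of their $Z_r$ has mean 1 and variance at most $C/K+o(1)$. Choose $K$ and then $C_1$ large. With probability at least $1-\eta-o(1)$, some root has $Z_r\ge1/2$ and $\|v^r\|^2\le C_1N$. For each root, round the numbers $\clip(v^r_j/(4C_1))$. Since $|y-\clip y|\le y^2$, the good root gives a vector whose expected inner product with $x_rx$ is at least $N/(16C_1)$. Rounding changes this by $o(n)$ with high probability.
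\end{proof}

\subsection{Votes give independent hints}

Say that $z\in\{\pm1\}^V$ is a vector of {\it $(\alpha,\beta)$-hints} if its coordinates are independent with means $\alpha+\beta x_i$.

\begin{lemma}\label{lem:hints}
There is a constant $\beta_0>0$ and a polynomial-time procedure producing $z\in\{\pm1\}^V$ with the following property. For a $\sigma$-field $\mathcal F$ containing $x$ and all entries inside $V$, the vector $z$ consists of $(\alpha',\beta')$-hints conditionally on $\mathcal F$. On an event in $\mathcal F$ of probability at least $1-\eta-o(1)$, we have $\alpha'=o_P(1)$ and $|\beta'|=\beta_0+o_P(1)$.
\end{lemma}
\begin{proof}
Let $A,A'$ be disjoint sets of linear size, and let $u\in\{\pm1\}^A$ have been computed without the block $A\times A'$. To {\it vote} from $A$ to $A'$, round $\clip(D^{-1}\sum_{j\in A}G_{ij}u_j)$ for each $i\in A'$, where $D$ is a constant. Given $x$ and the earlier computation, the resulting signs $u'_i$ are independent. Their means are $\alpha+\beta x_i$, where $\alpha,\beta$ depend only on $x_A,u,D$. Since $\sum_{A'}x_i=o_P(n)$,
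\begin{equation}\label{eq:vote}
\frac1{|A'|}\sum_{A'}u_i'=\alpha+o_P(1),\qquad\frac1{|A'|}\sum_{A'}u'_ix_i=\beta+o_P(1).
\end{equation}
Let $\omega=n^{-1}\sum_Au_jx_j$. By (\ref{eq:mom}), $\sum_jG_{ij}u_j$ has mean $\tau_n\omega x_i$ and second moment at most $C$. Thus $|\beta-\tau_n\omega/D|\le C/D^2$. If $|\omega|\ge c$, a suitable $D=D(c)$ makes $|\beta|$ at least a positive constant.

For each of the $K$ vectors from Lemma \ref{lem:weak}, vote along $V\to A_1\to A_2\to A_3$. Let $(\alpha,\beta)$ be the parameters of the last vote and $u'$ its outcome. For some constant $\beta_0>0$, with probability at least $1-\eta-o(1)$, one of the $K$ runs has $|\beta|\ge4\beta_0$. For every run compute
\[
\hat\alpha=\frac1{|A_3|}\sum_{A_3}u'_i,\qquad
\hat\beta=\Big(\sigma^{-1}\binom{|A_3|}2^{-1}\sum_{i<j\in A_3}u'_iu'_jG_{ij}\Big)_+^{1/2}.
\]
The entries inside $A_3$ have not been used, so the expression in parentheses has conditional variance $O(1/n)$. By (\ref{eq:mom}) and (\ref{eq:vote}), $\hat\alpha=\alpha+o_P(1)$ and $\hat\beta=|\beta|+o_P(1)$ in all $K$ runs. Select the run with the largest $\hat\beta$.

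Let $\mathcal F$ be generated by $x$, all entries outside $A_2\times V$, and the coins used so far. With the selected vector on $A_2$, vote from $A_2$ to $V$, using the same $D$ as for $A_2\to A_3$. The outcome $u''$ has the same parameters $(\alpha,\beta)$. If $\hat\beta\ge2\beta_0$, obtain $z_i$ by rounding $\beta_0(u''_i-\hat\alpha)/\hat\beta$. Then $\alpha'=\beta_0(\alpha-\hat\alpha)/\hat\beta$ and $\beta'=\beta_0\beta/\hat\beta$, as required. Otherwise take $z$ uniform.
\end{proof}

\subsection{Polynomials approximate the posterior on a tree}

Consider the $N$-ary tree of depth $k$. Its nodes carry independent uniform signs $x_v$. Each edge $vw$ carries an entry $G_{vw}$ generated as in our model, and the leaves carry $(0,\beta_0)$-hints. Let $M_v$ be the posterior mean of $x_v$ given the observations below $v$. A child $w$ contributes the likelihood factor $1+x_vG_{vw}M_w$. So
\[
M_v=\beta_0z_v\ \text{ at leaves},\qquad M_v=\tanh\sum_{w}\artanh(G_{vw}M_w)\ \text{ elsewhere}.
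\]
If $M_w$ is the output of a channel $\mu$, then $G_{vw}M_w$ is the output of a channel on input $x_v$. That channel is the law of $|g|a$ under $R\otimes\mu$. The channel of $M_v$ therefore has transform
\[
\Big(1-\frac1n\iint\frac{1-c_z(ga)}{g^2}\,d\Lambda_n(g)\,d\mu(a)\Big)^N .
\]
By induction, the channel at the root converges to $T_{\Lambda'}^k[\beta_0]$ as $n\to\infty$.

A {\it polynomial recursion} is given by odd polynomials $\phi_l,\psi_l$, $1\le l\le k$, that do not depend on $n$. It sets $F_v=\beta_0z_v$ at leaves, and $F_v=\phi_l\big(\sum_w\psi_l(G_{vw}F_w)\big)$ at nodes of height $l$. Note that $F_v$ is an odd function of the hints.

\begin{lemma}\label{lem:poly}
For all $k$, $r\ge2$ and $\kappa>0$, some polynomial recursion satisfies $\limsup_n\|F_v-M_v\|_r\le\kappa$ at the root.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. By symmetry, condition on $x_v=1$. The variables $U_w=G_{vw}M_w$ are then i.i.d. Given $|U_w|=b$, we have $U_w=\pm b$ with probabilities $(1\pm b)/2$. Also $N\E b^2\le\tau_n$.

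{\it The inner function.} Let $\psi$ be a Taylor polynomial of $\artanh$. Put $H=\sum_w\artanh U_w$ and $H'=\sum_w\psi(U_w)$. For $\theta\in\{0,\frac12,1\}$ let
\[
f_\theta(b)=\E\big[e^{-(1-\theta)\artanh U-\theta\psi(U)}\,\big|\,|U|=b\big].
\]
Then $f_0(b)=\sqrt{1-b^2}$. We claim that $\sup_b|f_\theta(b)-f_0(b)|/b^2\to0$ as $\deg\psi\to\infty$. Fix a small $s>0$. For $b\le1-s$ the claim holds because $(\psi(b)-\artanh b)/b^2\to0$ uniformly. For $b>1-s$, the inequalities $0\le\psi(b)\le\artanh b$ give
\[
f_\theta(b)\le e^{-\psi(1-s)}+\tfrac12\sqrt{1-b^2}\le3\sqrt s
\]
once the degree is large. This proves the claim. It follows that
\[
\E(e^{-H/2}-e^{-H'/2})^2=(\E f_0)^N-2(\E f_{1/2})^N+(\E f_1)^N\to0
\]
as $\deg\psi\to\infty$, uniformly in $n$. Now $\tanh H$ is a bounded Lipschitz function of $e^{-H/2}$. So we can fix $\psi$ with $\|\tanh H-\tanh H'\|_r\le\kappa/3$.

{\it The outer function.} The terms of $H'$ are bounded, with means and variances $O(1/n)$. Hence $\E e^{|H'|}\le C$. Bernstein's weighted approximation theorem (see \cite{Lub07}) states that, for bounded continuous $f$ and $c>0$, some polynomial $\phi$ makes $\sup_y|f(y)-\phi(y)|e^{-c|y|}$ as small as desired. Take $f=\tanh$ and $c=1/r$, and pass to the odd part of $\phi$. This gives $\|\phi(H')-\tanh H'\|_r\le\kappa/3$.

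{\it The children.} Let $\Delta_w=F_w^m-M_w^m$, where $m\ge1$. Given the signs, $G_{vw}$ is independent of $\Delta_w$. By (\ref{eq:mom}),
\[
|\E\,G_{vw}^m\Delta_w|\le2\sigma\E|\Delta_w|,\qquad\E|G_{vw}^m\Delta_w|^{r'}\le2\sigma\E|\Delta_w|^{r'}\quad(r'\ge2).
\]
Rosenthal's inequality gives $\|\sum_wG_{vw}^m\Delta_w\|_{r'}\le C_{r'}\|\Delta_w\|_{r'}$. The polynomials $\phi,\psi$ are now fixed. By the induction hypothesis, used with a high enough exponent, we can make $H''=\sum_w\psi(G_{vw}F_w)$ arbitrarily close to $H'$ in any given $L^{r'}$. All moments of $H'$ are bounded, so H\"older's inequality lets us ensure $\|\phi(H'')-\phi(H')\|_r\le\kappa/3$.
\end{proof}

\subsection{The matrix behaves like the tree}

For $i\in V$, the self-avoiding paths in $V$ of length at most $k$ starting at $i$ form a tree, ordered by extension. Label its edges with the corresponding entries of $G$, and each leaf with the hint at its last vertex. Let $F_i$ be the result of running a fixed polynomial recursion on this tree. Computing it takes time $O(n^k)$.

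\begin{lemma}\label{lem:transfer}
Suppose that, given $x$ and $G$, the vector $z$ consists of $(\alpha,\beta)$-hints for fixed $\alpha,\beta$. For $i\ne j$, the quantity $\E(F_iF_j-x_ix_j)^2$ is bounded in $n$. If $(\alpha,\beta)=(0,\beta_0)$, it equals
\[
1-2(\E\,x_vF_v)^2+(\E F_v^2)^2+o(1),
\]
where $v$ is the root of the $N$-ary tree.
\end{lemma}
\begin{proof}
Expand into monomials. Each monomial is supported on a pair of rooted subtrees of bounded size. Its coefficient depends only on their shape and the exponents, and there are boundedly many shapes.

Map each node to the last vertex of its path. Suppose the image graph has $a$ vertices other than $i,j$, and $b$ distinct edges. There are $O(n^a)$ monomials with a given image pattern, and by (\ref{eq:mom}) each has expectation $O(n^{-b})$. Every vertex is connected to $i$ or $j$, so $b\ge a$. This proves boundedness.

If two nodes have the same image, then the image contains a cycle or connects $i$ to $j$. In that case $b\ge a+1$, so these terms contribute $O(1/n)$ in total. Each remaining term has the same expectation as on two independent $N$-ary trees. The numbers of terms of a given shape in the two models agree up to a factor $1+O(1/n)$. On independent trees the expectation is the displayed expression.
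\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:alg}.}
Take $\beta_0$ and $z$ from Lemma \ref{lem:hints}. By Theorem \ref{thm:fixed} and Lemma \ref{lem:poly}, choose $k$ and a recursion for which $\E x_vF_v$ and $\E F_v^2$ are within $\eta$ of $q(\Lambda')$ for all large $n$. Output $\hat X_{ij}=\clip(F_iF_j)$ for $i,j\in V$, and 0 for the other pairs. The other pairs add $O(\eps)$ to the risk.

The parameters of the hints depend on the data, so one more step is needed. Let $\Phi(\alpha,\beta)$ be the average of $(F_iF_j-x_ix_j)^2$ over pairs in $V$ and over $(\alpha,\beta)$-hints, with $x$ and $G$ held fixed. This is a random polynomial in $(\alpha,\beta)$ of bounded degree. On $|\alpha|+|\beta|\le1$ it is nonnegative, and by Lemma \ref{lem:transfer} its expectation is bounded. Interpolation on a fixed grid shows that its coefficients are bounded in $L^1$. Moreover $\Phi(0,-\beta_0)=\Phi(0,\beta_0)$, because each $F_i$ is odd in the hints.

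On the good event of Lemma \ref{lem:hints} we therefore have $\Phi(\alpha',\beta')=\Phi(0,\beta_0)+o_P(1)$. Given $\mathcal F$, the average loss inside $V$ is at most $\min\{4,\Phi(\alpha',\beta')\}$. Its expectation is thus at most
\[
\E\Phi(0,\beta_0)+4\eta+o(1)\le1-q(\Lambda)^2+O(\eta)+o(1),
\]
which proves the theorem.
\hfill$\square$

\section{Generalization to bounded priors}

Here we prove Theorem \ref{thm:prior}. Fix $b>0$ with $|x_ix_j|\le b$. For a law $\mu$ on $[-b,b]$, let $J(\mu)=I(U;\delta U+W)$, where $U\sim\mu$.

\begin{lemma}\label{lem:J}
Under the assumptions of Theorem \ref{thm:prior}, $nJ(\mu)\to\frac\lambda2\Var(\mu)$ uniformly in $\mu$.
\end{lemma}
\begin{proof}
Put $f_u(y)=\sqrt{p(y-\delta u)}$, $D=f_1-f_0$ and $e_u=f_u-f_0-uD$. By assumption, $n\|f_u-f_v\|^2\to\frac\lambda4(u-v)^2$. Polarization gives $n\|e_u\|^2\to0$ for every real $u$.

Potter's bound for regularly varying functions \cite{BGT87} gives $h(ut)\le Cu^{3/4}h(t)$ for $0<u\le2b$ and small $t$. In particular $h(t)=O(t^{3/4})$, so $\sqrt p$ has a continuous version, which we use. The same bound gives $n\|e_u-e_v\|^2\le C|u-v|^{3/2}$ on $[-b,b]$. The largest increment of $e_u$ over the $2^j$ dyadic subintervals thus has $L^2$ norm at most $C2^{-j/4}/\sqrt n$. This is summable in $j$, so $e^*=\sup_{|u|\le b}|e_u|$ satisfies $n\|e^*\|^2\to0$.

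Fix $\kappa\in(0,1/2)$ and put $m=2/\kappa$. Since $f_{\pm m}\ge0$, on $\{|D|>\kappa f_0\}$ we have $\max(|e_m|,|e_{-m}|)\ge m|D|/2$. Hence $n\int_{|D|>\kappa f_0}D^2\to0$, for every such $\kappa$. Let $\Delta=\sup_{|u|\le b}|f_u-f_0|$. Since $\Delta\le2\max(b|D|,e^*)$, we get
\[
n\int\Delta^2=O(1),\qquad n\int_{\Delta>\kappa f_0}\Delta^2\to0 .
\]

Now $J(\mu)=\int\Ent_\mu(f_U^2)\,dy$, where $\Ent(Z)=\E Z\ln(Z/\E Z)$. Where $\Delta\le\kappa f_0$, Taylor expansion gives $\Ent_\mu(f_U^2)=(2+O(\kappa))\Var_\mu(f_U)$. Both $\Ent_\mu(f_U^2)$ and $\Var_\mu(f_U)$ are at most $C\Delta^2$ everywhere. For the entropy, use $\Ent Z\le\Var Z/\E Z$ when $\Delta\le f_0/2$, and $\Ent Z\le\sup Z$ otherwise. Therefore, uniformly in $\mu$,
\[
nJ(\mu)=2n\int\Var_\mu(f_U)\,dy+O(\kappa)+o(1)=2n\|D\|^2\Var(\mu)+O(\kappa)+o(1).
\]
Let $\kappa\to0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:prior}.}
Generate two conditionally independent copies of each entry. Reveal the first with probability $t_1$ and the second with probability $t_2$, all independently. Let $I_n(t_1,t_2)$ be the mutual information between $x$ and what is revealed.

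By the chain rule, an observation revealed with probability $t$ adds $t\,\E J(\mu)$ to the information in all the others. Here $\mu$ is the posterior law of $x_ix_j$ given those others. Lemma \ref{lem:J} also applies to Gaussian noise. So replacing this observation by $\sqrt{t\lambda/n}\,x_ix_j+N(0,1)$ changes the mutual information by $o(1/n)$. Replace all $O(n^2)$ observations in turn. Gaussian signal-to-noise ratios add, so
\[
I_n(t_1,t_2)/n\to i\big((t_1+t_2)\lambda\big).
\]

The same chain rule shows that each partial derivative of $I_n/n$ equals $\frac\lambda4\E\Var(\mu)+o(1)$. On the segment from $(1-t,0)$ to $(1,0)$ we condition on less than $Y$, so $\E\Var(\mu)\ge\MMSE_n$. On the segment from $(1,0)$ to $(1,t)$ we condition on at least $Y$, so the inequality is reversed. Integrating gives
\[
\frac{i((1+t)\lambda)-i(\lambda)}{t\lambda}\le\frac14\liminf_n\MMSE_n\le\frac14\limsup_n\MMSE_n\le\frac{i(\lambda)-i((1-t)\lambda)}{t\lambda}.
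\]
Let $t\downarrow0$.
\hfill$\square$

\section{Lower bounds and detection}

We return to uniform signs. Together with Theorems \ref{thm:fixed} and \ref{thm:alg}, the next result proves part 1 of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
$\limsup_n\E\big(\E[x_1x_2\mid Y]\big)^2\le q(\Lambda)^2$.
\end{theorem}

\subsection{A sparse model is at least as informative}

\begin{lemma}\label{lem:swap}
Let $Y'$ come from a second pair of distributions, with corresponding $R'$ and $g'$. Suppose
\[
\E_R\frac{g^2}{1+mg}\le\E_{R'}\frac{g'^2}{1+mg'}\qquad\text{for all }m\in(-1,1).
\]
Then $\E(\E[f\mid Y])^2\le\E(\E[f\mid Y'])^2$ for every function $f$ of $x$.
\end{lemma}
\begin{proof}
Replace the entries one at a time. Condition on all entries other than $ij$, and write $\langle\cdot\rangle$ for the posterior mean. Let $s=x_ix_j$ and $m=\langle s\rangle$. If $|m|=1$, the remaining entry is uninformative. Otherwise it has conditional law $(1+mg)\,dR$, and observing it changes $\langle f\rangle$ to
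\[
\frac{\langle f(1+sg)\rangle}{1+mg}=\langle f\rangle+\frac{g}{1+mg}\big(\langle fs\rangle-m\langle f\rangle\big).
\]
So the second moment increases by $(\langle fs\rangle-m\langle f\rangle)^2\,\E_R[g^2/(1+mg)]$. The primed entry gives at least as large an increase.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Take a grid in $[-1,1]$ with $O(1/\kappa)$ points and gaps at most $\kappa$, containing $\pm1$ but not 0. Let $\chi_\gamma$ be its piecewise linear interpolation basis. Define a discrete measure on the grid by $\Lambda^\kappa\{\gamma\}=\kappa^2+\int\chi_\gamma\,d\Lambda$. Then $\Lambda^\kappa\to\Lambda$ as $\kappa\to0$.

Put $\lambda_\gamma=\Lambda^\kappa\{\gamma\}/\gamma^2$. Let $Y'_{ij}$ equal $\gamma$ with probability $\lambda_\gamma(1+\gamma x_ix_j)/n$, and be blank otherwise. The function $g\mapsto1/(1+mg)$ is convex. So for large $n$ and all $m\in(-1,1)$,
\[
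n\E_R\frac{g^2}{1+mg}=\int\frac{d\Lambda_n(g)}{1+mg}\le\sum_\gamma\frac{\int\chi_\gamma\,d\Lambda_n}{1+m\gamma}\le\sum_\gamma\frac{\Lambda^\kappa\{\gamma\}}{1+m\gamma}\le n\E_{R'}\frac{g'^2}{1+mg'} .
\]
By Lemma \ref{lem:swap} it suffices to treat $Y'$. For this we use the local argument of \cite{MNS15}.

The non-blank pairs form a graph of bounded expected degree. Explore it to a fixed depth $k$ from vertices 1 and 2. By Poisson approximation at each step, the two neighborhoods converge in total variation to independent Galton--Watson trees. In these trees a node has Poisson$(\lambda_\gamma)$ children with label $\gamma$, and each such child copies its parent's sign with probability $(1+\gamma)/2$. The posterior mean of a root, given its labeled tree and the signs at depth $k$, is the output of the channel $T_{\Lambda^\kappa}^k[1]$.

Let $D$ be the set of vertices at distance less than $k$ from $\{1,2\}$. Reveal all signs outside $D$, which can only increase the quantity to be bounded. The posterior of $x_D$ is proportional to the product of the two tree likelihoods and a factor from blank pairs. Put $\bar\lambda=\sum_\gamma\gamma\lambda_\gamma$. Up to a term independent of $x_D$, the logarithm of the last factor is
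\[
-\frac{\bar\lambda}n\sum_{i\in D}x_i\sum_{j\notin D}x_j+O_P(1/n)=o_P(1),
\]
uniformly in $x_D$. Indeed, the neighborhoods have size $O_P(1)$, and $\sum_{j\notin D}x_j=O_P(\sqrt n)$. The posterior mean of $x_1x_2$ is therefore the product of the two tree posterior means, up to $o_P(1)$. This gives
\[
\limsup_n\E\big(\E[x_1x_2\mid Y]\big)^2\le Q\big(T_{\Lambda^\kappa}^k[1]\big)^2 .
\]
Let $\kappa\to0$, using joint continuity of $T$. Then let $k\to\infty$, using Theorem \ref{thm:fixed}.
\hfill$\square$

\subsection{Single entries and cycles are enough for detection}

The next two lemmas prove part 3 of Theorem \ref{thm:main}. Let $r,p_0$ be densities of $R,P_0$ with respect to a common measure, and set $g=0$ where $r=0$. Cycle counts and second moments are used in the same roles for block models in \cite{MNS15}.

\begin{lemma}
If $nd_n\to\infty$ or $\tau\ge1$, the least possible sum of error probabilities tends to 0.
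\end{lemma}
\begin{proof}
Let $f=(r-p_0)/(r+p_0)$ and $\Delta=\int f^2(r+p_0)\ge d_n^2$. Under the spiked model, the entries are pairwise independent with law $R$. The means of $f$ under $R$ and $P_0$ differ by $\Delta$, and both variances are at most $\Delta$. Thresholding $\sum_{i<j}f(Y_{ij})$ therefore has error $O(1/(nd_n)^2)$.

It remains to treat $\tau\ge1$ with $d_n\le n^{-3/4}$. For $m\ge1$, Cauchy--Schwarz gives
\[
|\E_{P_0}g^m-\E_Rg^m|\le d_n(2\sqrt\sigma+d_n)=o(1/n).
\]
Let $Z$ be the sum of $\prod_eG_e$ over all cycles of length at most $K$, and let $m_K=\sum_{l=3}^K\tau^l/(2l)$. The mean of $Z$ is $m_K+o(1)$ under the spiked model and $o(1)$ under the null.

Vertex-disjoint cycles give independent terms. The union of two distinct intersecting cycles has more edges than vertices, so such pairs contribute $O(1/n)$ to the variance. One cycle of length $l$ has second moment $\sigma^l+\sigma_3^l\le2\sigma^l$ under the spiked model, and $(1+o(1))\sigma^l$ under the null. Both variances are thus at most $2m_K+o(1)$. Thresholding $Z$ has error $O(1/m_K)+o(1)$, and $m_K\to\infty$ as $K\to\infty$.
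\end{proof}

\begin{lemma}
If $\tau<1$ and $nd_n$ is bounded along a subsequence, no tests have both error probabilities tending to 0.
\end{lemma}
\begin{proof}
Work along the subsequence. Let $A=\{0<p_0/2\le r\le2p_0\}$ and $w=r/p_0$. Then $R(A^c)$, $P_0(A^c)$ and $\int_A(w-1)^2dP_0$ are all $O(d_n^2)=O(n^{-2})$. Since $P_\pm\le2R$, the event $E$ that every entry lies in $A$ has probability at least $c>0$ under the spiked model.

Put $a_j=\int_Awg^j\,dR$. We have $a_0=\int_A(w-1)^2dP_0+2R(A)-P_0(A)$. Together with Cauchy--Schwarz for $j=1,2$, this gives
\[
a_0=1+O(n^{-2}),\qquad a_1=O(n^{-3/2}),\qquad a_2=\sigma+O(n^{-3/2}).
\]
Let $\mathcal L$ be the density of the spiked law restricted to $E$, with respect to the null law. For an independent copy $x'$ of $x$,
\begin{align*}
\E_{\rm null}\,\mathcal L^2&=\E\prod_{i<j}\big(a_0+a_1(x_ix_j+x_i'x_j')+a_2x_ix_jx_i'x_j'\big)\\
&\le C\,\E\exp\Big(\tfrac{|a_1|}2\big(\langle x,\mathbf 1\rangle^2+\langle x',\mathbf 1\rangle^2\big)+\tfrac{|a_2|}2\langle x,x'\rangle^2\Big).
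\end{align*}
A sum $S$ of $n$ uniform signs satisfies $\E e^{\theta S^2/(2n)}\le(1-\theta)^{-1/2}$ for $0\le\theta<1$. Since $n|a_1|\to0$ and $n|a_2|\to\tau<1$, H\"older's inequality shows that $\E_{\rm null}\mathcal L^2$ is bounded. By Cauchy--Schwarz, a rejection region of null probability $o(1)$ meets $E$ in a set of spiked probability $o(1)$. The power of such a test is at most $1-c+o(1)$.
\end{proof}

\subsection{Explicit thresholds}

\noindent{\bf Proof of Corollary \ref{cor:beta}.}
Write $t=1-|y|$, so that $p(y)\sim2^{\zeta-1}b_\zeta t^{\zeta-1}$ as $t\downarrow0$. We have
\[
\sigma=\frac12\int\frac{(p(y-\delta)-p(y+\delta))^2}{p(y-\delta)+p(y+\delta)}\,dy .
\]
For $t\ge2\delta$, the mean value theorem gives $|g|\le C\delta/t$ and $g^2r\le C\delta^2t^{\zeta-3}$. For each fixed $m$, the region $t\le m\delta$ has $R$-mass $O(\delta^\zeta)$.

If $\zeta<2$, substitute $t=\delta u$ at each of the two edges. Dominated convergence gives $\sigma\sim2^{\zeta-1}b_\zeta K_\zeta\delta^\zeta$. The function $g$ converges for almost every $u$. So inserting a continuous function of $g$ in the integral shows that $\Lambda_n$ converges, with $\tau=\theta^\zeta$.

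If $\zeta\ge2$, then on $t>m\delta$ we have $g^2r=(1+O(1/m))\,\delta^2p'^2/p$. For $\zeta>2$ this gives $\sigma\sim\mathcal I\delta^2$. For $\zeta=2$ we have $p'^2/p=3y^2/(1-y^2)$, which gives $\sigma\sim3\delta^2\ln(1/\delta)$; the same calculation gives $4h(\delta)^2\sim\sigma$. In both cases the region $t\le m\delta$ contributes $o(\sigma)$, and $|g|\le C/m$ elsewhere. Hence $\Lambda_n$ converges to a point mass at 0 of size $\tau=\theta^2$.

Finally, let $\zeta<4$. For $t\ge2\delta$, Taylor's theorem gives $(r-p)^2/p\le C\delta^4t^{\zeta-5}$, so $d_n^2=O(\delta^\zeta)$. Conversely, $R$ has mass of order $\delta^\zeta$ outside $[-1,1]$, so $d_n^2\asymp\delta^\zeta$. The estimates on $\sigma$ show that $\tau_n\to0$ whenever $n^2\delta^\zeta$ stays bounded. Theorem \ref{thm:main}, applied along subsequences where needed, gives both claims.
\hfill$\square$

\end{document}
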